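\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\sind}{\bm 1}
\newcommand{\keyword}[1]{\textup{\texttt{#1}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Analysis of Power Law Detection\\ for Gumbel Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the detection guarantee of \citet{Lat26} for Gumbel watermarking.
It rests on the observation that the noise attached to the selected token is never smaller than the noise
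attached to the most likely token. We also give a short proof of the accompanying model-agnostic lower bound.
Both theorems are recovered in full, with better constants.
\end{abstract}

\section{Introduction}
A language model writes tokens $A_1,\ldots,A_n$ from an alphabet $\Sigma = \{1,\ldots,d\}$, drawing $A_t$ from a distribution $P_t$
that may be any function of $A_1,\ldots,A_{t-1}$.
The Gumbel watermark of \citet{Aar22} carries out this draw using a noise vector $U_t \in [0,1]^\Sigma$, computed from a secret key
and the last few tokens, by setting
\begin{align}
A_t = \argmax_{a \in \Sigma} \frac{P_t(a)}{-\log U_{t,a}} = \argmax_{a : P_t(a) > 0} U_{t,a}^{1/P_t(a)} \,.
\label{eq:gumbel}
\end{align}

\paragraph{Detection}
Anyone holding the key can recompute $V_t = U_{t,A_t}$ from the text.
These numbers are uniform when the text has nothing to do with the key, while \eqref{eq:gumbel} pushes them towards $1$.
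\citet{Lat26} proposed to test for the watermark by summing a truncated version of $(1 - V_t)^{-1/2}$.
The main theorem of that paper says that the test succeeds as soon as an entropy-like quantity, accumulated along the text, is large enough.
A second theorem shows that no model-agnostic method can do much better.

\paragraph{Contribution}
We reprove the main theorem (Theorem~\ref{thm:upper}) without computing the law of $V_t$.
If $m$ is a most likely token under $P_t$, then \eqref{eq:gumbel} forces $V_t \geq U_{t,m}$, and $U_{t,m}$ is conditionally uniform.
The advantage of the watermarked score over a null score is therefore nonnegative at every outcome, so its mean can be bounded from below by keeping
one box of outcomes per token and ignoring the rest. After that, Markov's inequality is the only tail bound required.
The lower bound (Theorem~\ref{thm:lower}) is obtained from the inequalities of Minkowski and Cauchy--Schwarz.

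\paragraph{Related work}
The detector and, up to constants, both theorems are due to \citet{Lat26}, whose proofs are the only ones we know of.
We keep three ideas from those proofs: comparing $V_t$ with a smaller uniform variable,
charging the contribution of the most likely token to the other tokens, and discarding unlikely tokens in the lower bound.
There the smaller uniform variable is built from the distribution function of $V_t$, which goes back to \citet{Aar22} and \citet{Fer23}.
\citet{SWZ26} also use that formula to show that $V_t$ is stochastically larger than uniform.
We have no reference for the pointwise inequality $V_t \geq U_{t,m}$, although it is simple enough to have been noticed before.
The remaining techniques are standard. Exponential moments of adapted sums are handled as in \citet{Fre75}, and
\citet{Li25} used exponential moments of watermark scores to find asymptotic error exponents.
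Our proof of the lower bound is an instance of the truncated second moment method \citep{IS03}.

\paragraph{Notation}
Fix an integer $n > 1$ and $\delta \in (0,1)$. We write $\Delta(\Sigma)$ for the probability distributions on $\Sigma$ and
$\cF_t = \sigma(U_1,A_1,\ldots,U_t,A_t)$. A real random variable is called uniform if it is uniform on $[0,1]$.

\paragraph{Null and alternative hypotheses}
We adopt the statistical model of \citet{Lat26}, in which the noise is truly random: the variables $U_{t,a}$ are independent and uniform.
Under $\bbP_0$ the text is independent of the noise, which makes $V_1,\ldots,V_n$ independent and uniform.
Under $\bbP_1$ the text is produced by \eqref{eq:gumbel}, so $P_t$ is $\cF_{t-1}$-measurable and $U_t$ is independent of $\cF_{t-1}$.
The corresponding expectations are $\E_0$ and $\E_1$.

\paragraph{Entropy-like quantities}
For $\epsilon \in (0,1)$, split $p \in \Delta(\Sigma)$ into the part $p_\epsilon$ with entries at most $\epsilon$ and the remainder $p_\epsilon^c$. Put
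\begin{align*}
G^1(p_\epsilon) = \sum_{a : p(a) \leq \epsilon} p(a)(1 - p(a)) \,, \qquad
G^{1/2}(p_\epsilon^c) = \sum_{a : p(a) > \epsilon} \sqrt{p(a)(1 - p(a))}
\end{align*}
and $G_\epsilon(p) = G^1(p_\epsilon)/\sqrt{\epsilon} + G^{1/2}(p_\epsilon^c)$.
Whichever sum it belongs to, token $a$ contributes to $G_\epsilon(p)$ at most
\begin{align}
\min\left(\frac{p(a)}{\sqrt{\max(\epsilon, p(a))}},\, \sqrt{1 - p(a)}\right) \,.
\label{eq:term}
\end{align}

\section{Power law detection}\label{sec:power}
The detector is defined when $\epsilon = \log(1/\delta)/n$ lies in $(0,1)$. It gives token $t$ the score $S_t = S(V_t)$, where
\begin{align*}
S(u) = \frac{1}{\sqrt{\max(\epsilon, 1 - u)}} - \mu \qquad \text{and} \qquad \mu = 2 - \sqrt{\epsilon} \,.
\end{align*}
The function $S$ is nondecreasing and has integral zero over $[0,1]$.
The output is \keyword{watermarked} if $\sum_{t=1}^n S_t \geq \tau_\star$ and \keyword{unknown} otherwise, where
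$\tau_\star$ satisfies $\bbP_0(\sum_{t=1}^n S_t \geq \tau_\star) = \delta$.

\begin{theorem}\label{thm:upper}
Let $\tau = \sqrt{2n \log(1/\epsilon) \log(1/\delta)} + \frac{3 \log(1/\delta)}{2\sqrt{\epsilon}}$. For every language model,
\begin{align*}
\bbP_1\left(\sum_{t=1}^n G_\epsilon(P_t) \geq 600 \tau \text{ and the output is } \keyword{unknown}\right) \leq \delta \,.
\end{align*}
\end{theorem}

This is Theorem~2 of \citet{Lat26}, with the same $\tau$. The proof given there yields $1920$ in place of $600$ and $2\delta$ in place of $\delta$.

We need two lemmas about a single token. In both, $p \in \Delta(\Sigma)$ is fixed, $m$ is a token maximising $p$, and
$(U_a)_{a \in \Sigma}$ are independent and uniform. Tokens with $p(a) = 0$ play no role and are deleted.
Let $A$ be the almost surely unique maximiser of $U_a^{1/p(a)}$ and let $V = U_A$.

\begin{lemma}\label{lem:mode}
Almost surely $V \geq U_m$. If $\epsilon \leq 1/4$, then
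\begin{align*}
\E[S(V) - S(U_m)] \geq \frac{G_\epsilon(p) - \sqrt{\epsilon}}{56} \,.
\end{align*}
\end{lemma}

\begin{proof}
The definitions of $A$ and $m$ give $V \geq U_m^{p(A)/p(m)} \geq U_m$.
For $a \neq m$ consider the box
\begin{align*}
B_a = \left\{U_m \leq \tfrac{1}{2},\ \ U_a > e^{-p(a)/2},\ \ U_b \leq e^{-p(b)/2} \text{ for all } b \notin \{a, m\}\right\} \,.
\end{align*}
Since $1/2 \leq e^{-p(m)/2}$, on $B_a$ the inequality $U_b^{1/p(b)} > e^{-1/2}$ holds for $b = a$ and no other token.
Hence $A = a$ on $B_a$ and the boxes are disjoint. Multiplying the side lengths,
\begin{align*}
\bbP(B_a) = \frac{1}{2}\left(e^{p(a)/2} - 1\right) e^{-(1 - p(m))/2} \geq \frac{p(a)}{4\sqrt{e}} \geq \frac{p(a)}{7} \,.
\end{align*}
Let $r = \max(\epsilon, p(a)/2)$, which is at most $1/4$ because $a \neq m$. On $B_a$ we have $1 - V \leq p(a)/2$ and $1 - U_m \geq 1/2$, so
\begin{align*}
S(V) - S(U_m) \geq \frac{1}{\sqrt{r}} - \sqrt{2} \geq \frac{1 - 1/\sqrt{2}}{\sqrt{r}} \geq \frac{1}{4\sqrt{\max(\epsilon, p(a))}} \,.
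\end{align*}
Outside the boxes $S(V) - S(U_m) \geq 0$. Therefore
\begin{align*}
\E[S(V) - S(U_m)] \geq \frac{D}{28} \,, \qquad \text{where} \quad D = \sum_{a \neq m} \frac{p(a)}{\sqrt{\max(\epsilon, p(a))}} \,.
\end{align*}
Finally, let $\beta = 1 - p(m)$. Every $a \neq m$ has $p(a) \leq \beta$, so $D \geq \beta / \sqrt{\max(\epsilon, \beta)} \geq \sqrt{\beta} - \sqrt{\epsilon}$.
By \eqref{eq:term}, $G_\epsilon(p) \leq D + \sqrt{\beta} \leq 2D + \sqrt{\epsilon}$.
\end{proof}

Because the comparison holds at every outcome, it passes directly to exponential moments.

\begin{lemma}\label{lem:mgf}
Let $\epsilon \leq 1/4$ and $\eta = \sqrt{\epsilon / \log(1/\epsilon)}$, and let $U$ be uniform. Then
\begin{align*}
\E\left[e^{\pm \eta S(U)}\right] \leq 1 + \epsilon \qquad \text{and} \qquad
\E\left[e^{-\eta S(V)}\right] \leq \exp\left(2\epsilon - \frac{\eta G_\epsilon(p)}{160}\right) \,.
\end{align*}
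\end{lemma}

\begin{proof}
Both $S + \mu$ and its mean $\mu$ lie in $[1, 1/\sqrt{\epsilon}]$, and $\eta \leq \sqrt{\epsilon}$, so $|\eta S| \leq 1$.
Moreover, $\E[S(U)] = 0$ and $\E[S(U)^2] = 1 + \log(1/\epsilon) - \mu^2 \leq \log(1/\epsilon)$.
The first claim now follows from $e^x \leq 1 + x + x^2$ for $|x| \leq 1$.
For the second, $S(V) \geq S(U_m)$ and the derivative of $e^{-x}$ is at most $-1/e$ on $[-1,1]$, so
\begin{align*}
e^{-\eta S(V)} \leq e^{-\eta S(U_m)} - \frac{\eta}{e}\left(S(V) - S(U_m)\right) \,.
\end{align*}
Take expectations and apply the first claim and Lemma~\ref{lem:mode}. As $\eta \sqrt{\epsilon} \leq \epsilon$ and $56e \leq 160$,
\begin{align*}
\E\left[e^{-\eta S(V)}\right] \leq 1 + \epsilon - \frac{\eta (G_\epsilon(p) - \sqrt{\epsilon})}{56 e} \leq 1 + 2\epsilon - \frac{\eta G_\epsilon(p)}{160} \,,
\end{align*}
and it remains to use $1 + x \leq e^x$.
\end{proof}

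\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\epsilon > 1/4$, then \eqref{eq:term} gives $\sum_{t=1}^n G_\epsilon(P_t) \leq n/\sqrt{\epsilon} < 4n\sqrt{\epsilon} \leq 3\tau$ and the event is empty.
So let $\epsilon \leq 1/4$, and note that $\delta = e^{-n\epsilon}$ and $\eta \tau \geq \sqrt{2}\, n \epsilon$.
By Markov's inequality and Lemma~\ref{lem:mgf},
\begin{align*}
\bbP_0\left(\eta \sum_{t=1}^n S_t \geq 2n\epsilon\right) \leq (1 + \epsilon)^n e^{-2n\epsilon} < \delta \,,
\end{align*}
which shows that $\eta \tau_\star < 2n\epsilon$. Next let
\begin{align*}
M = \prod_{t=1}^n \exp\left(\frac{\eta G_\epsilon(P_t)}{160} - \eta S_t - 2\epsilon\right) \,.
\end{align*}
By Lemma~\ref{lem:mgf} with $p = P_t$, under $\bbP_1$ factor $t$ has conditional mean at most $1$ given $\cF_{t-1}$. Hence $\E_1[M] \leq 1$.
On the event in the theorem,
\begin{align*}
\log M \geq \frac{600 \eta \tau}{160} - \eta \tau_\star - 2n\epsilon \geq (5 - 2 - 2)\, n\epsilon = \log(1/\delta) \,,
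\end{align*}
and by Markov's inequality this has $\bbP_1$-probability at most $\delta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
This section is independent of the previous one. It concerns any distortion-free scheme, and a detector that sees the noise and the tokens
but not the distributions $P_t$. The framework is that of \citet{Lat26}.

\begin{definition}
A valid selection kernel is a probability kernel $\kappa$ from $[0,1] \times \Delta(\Sigma)$ to $\Sigma$ with
$\int_0^1 \kappa(a | u, p) \,\mathrm{d}u = p(a)$ for all $a$ and $p$.
A distribution $\xi$ on $\Delta(\Sigma)$ is symmetric if it is unchanged by every relabelling of the tokens.
\end{definition}

\begin{assumption}\label{ass:sym}
Fix a valid selection kernel $\kappa$ and a symmetric $\xi$.
The triples $(U_t, P_t, A_t)$ are i.i.d., with $U_t$ uniform and independent of $P_t \sim \xi$.
Given $(U_t,P_t)$, the token $A_t$ has law $P_t$ under the null and $\kappa(\cdot | U_t, P_t)$ under the alternative.
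The two resulting laws of $(U_t,A_t)_{t=1}^n$ are $\bbP_0$ and $\bbP_1$.
There is an $\cF_n$-measurable test $T \in \{0,1\}$ with $\bbP_0(T = 1) \leq \delta$ and $\bbP_1(T = 0) \leq \delta$.
\end{assumption}

In this section $\epsilon \in (0,1/2)$ is arbitrary. With $P \sim \xi$, abbreviate
\begin{align*}
\alpha = \E[G^1(P_\epsilon)] \,, \qquad \gamma = \E[G^{1/2}(P_\epsilon^c)] \,, \qquad \rho = \E\left[\sum_{a \in \Sigma} P(a) \sind(P(a) > \epsilon)\right] \,.
\end{align*}
Since $x \leq 2x(1-x)$ on $[0,\epsilon]$, we have $1 - 2\alpha \leq \rho \leq 1$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:sym}, either $2n\alpha \geq 1$ or $4n\gamma^2 \geq \log(1/(16\delta))$.
\end{theorem}

Theorem~20 of \citet{Lat26} is the same statement with $16n\gamma^2$ in place of $4n\gamma^2$. It will follow from one inequality.

\begin{lemma}\label{lem:second}
Under Assumption~\ref{ass:sym}, $\rho^n \leq \delta + \sqrt{\delta (\rho^2 + \gamma^2)^n}$.
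\end{lemma}

\begin{proof}
By symmetry, under $\bbP_0$ the token $A_t$ is uniform on $\Sigma$ and independent of $U_t$.
The likelihood ratio of one pair $(u,a)$ is therefore $d\, \E[\kappa(a | u, P)]$, which is at least
\begin{align*}
h(u,a) = d\, \E\left[\kappa(a | u, P) \sind(P(a) > \epsilon)\right] \,.
\end{align*}
As a function of $u$, $\kappa(a|u,p)$ takes values in $[0,1]$ and has mean $p(a)$, so its variance is at most $p(a)(1 - p(a))$.
By symmetry again, $h(\cdot,a)$ has mean $\rho$ for every $a$, and Minkowski's inequality in $L^2[0,1]$ gives
\begin{align*}
\|h(\cdot, a) - \rho\|_2
&\leq d\, \E\Big[\|\kappa(a | \cdot, P) - P(a)\|_2\, \sind(P(a) > \epsilon)\Big] \\
&\leq d\, \E\left[\sqrt{P(a)(1 - P(a))}\, \sind(P(a) > \epsilon)\right] = \gamma \,.
\end{align*}
Thus $H = \prod_{t=1}^n h(U_t, A_t)$ satisfies $\E_0[H] = \rho^n$, $\E_0[H^2] \leq (\rho^2 + \gamma^2)^n$ and $H \leq \mathrm{d}\bbP_1 / \mathrm{d}\bbP_0$.
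By Cauchy--Schwarz,
\begin{align*}
\rho^n = \E_0[H(1 - T)] + \E_0[HT] \leq \bbP_1(T = 0) + \sqrt{\bbP_0(T = 1)\, \E_0[H^2]} \,,
\end{align*}
and both error probabilities are at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is nothing to prove unless $\delta < 1/16$ and $2n\alpha < 1$. In that case $\rho \geq 1 - 1/n \geq 1/2$ and $\rho^n \geq (1 - 1/n)^n \geq 1/4$.
Dividing the inequality of Lemma~\ref{lem:second} by $\rho^n$,
\begin{align*}
1 \leq 4\delta + \sqrt{\delta (1 + 4\gamma^2)^n} \leq \frac{1}{4} + \sqrt{\delta e^{4n\gamma^2}} \,.
\end{align*}
Hence $4n\gamma^2 \geq \log(9/(16\delta))$.
\end{proof}

\section{Comparing upper and lower bounds}
Lemma~\ref{lem:second} also gives a lower bound directly in terms of the quantity in Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:match}
Suppose Assumption~\ref{ass:sym} holds with $\delta \leq 1/16$, and that $\epsilon = \log(1/\delta)/n < 1/2$. Then
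\begin{align*}
\E\left[\sum_{t=1}^n G_\epsilon(P_t)\right] \geq \frac{\sqrt{n \log(1/\delta)}}{20} \,.
\end{align*}
\end{corollary}

\begin{proof}
Otherwise $\alpha/\sqrt{\epsilon} + \gamma < \sqrt{\epsilon}/20$, so that $\rho \geq 1 - \epsilon/10 \geq e^{-\epsilon/5}$ and $\rho^2 + \gamma^2 \leq e^{\epsilon/400}$.
Since $\delta = e^{-n\epsilon}$, Lemma~\ref{lem:second} gives $\delta^{1/5} \leq 2\delta^{1/2 - 1/800}$.
This implies $1 < 2\delta^{1/4}$, contradicting $\delta \leq 1/16$.
\end{proof}

Theorem~\ref{thm:upper} asks the realised sum to reach $600\tau = 600\big(\sqrt{2\log(1/\epsilon)} + 3/2\big)\sqrt{n\log(1/\delta)}$,
while Corollary~\ref{cor:match} requires its mean to reach $\sqrt{n \log(1/\delta)}/20$.
The two levels differ by a factor of order $\sqrt{\log(1/\epsilon)}$.

\section{Discussion}

\paragraph{What is saved in the upper bound}
The argument of \citet{Lat26} derives the distribution function of $V$ and writes $\E[S(V)]$ as a sum of truncated beta integrals.
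Each integral is then bounded through a concavity claim, a numerical estimate and a split into three parameter ranges.
Lemma~\ref{lem:mode} replaces all of this with the volume of a box.
The original also bounds the sum of the null scores and the sum of the advantages separately, using Bernstein's inequality,
a Freedman-type inequality and a union bound. Lemma~\ref{lem:mgf} combines the two within a single token, which is why
the failure probability is $\delta$ rather than $2\delta$.

\paragraph{What is saved in the lower bound}
Leaving the truncated likelihood ratio unnormalised avoids conditioning on the event that no unlikely token appears.
The posterior laws, the relative entropy, its comparison with the $\chi^2$-divergence and the Bretagnolle--Huber inequality are then not needed.

\paragraph{Intuition for the boxes}
A token of small probability $q$ wins with probability $q$, and typically does so with its noise within order $q$ of $1$.
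It then scores about $1/\sqrt{\max(\epsilon, q)}$. The product of these two numbers is the token's share of $G_\epsilon$, up to a constant.
The box $B_a$ captures a constant fraction of these wins while holding the comparison score $S(U_m)$ down.

\paragraph{Logarithmic factors}
The factor $\sqrt{\log(1/\epsilon)}$ enters only through the null variance of $S$ in Lemma~\ref{lem:mgf}.
We do not address whether a different detector can avoid it.

\begin{thebibliography}{9}

\bibitem[Aaronson(2022)]{Aar22}
S.~Aaronson.
Watermarking LLMs.
Talk slides, \texttt{scottaaronson.com/talks/watermark.ppt}, 2022.

\bibitem[Fernandez et~al.(2023)]{Fer23}
P.~Fernandez, A.~Chaffin, K.~Tit, V.~Chappelier and T.~Furon.
Three bricks to consolidate watermarks for large language models.
In \emph{IEEE International Workshop on Information Forensics and Security}, pages 1--6, 2023.

\bibitem[Freedman(1975)]{Fre75}
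D.~A. Freedman.
On tail probabilities for martingales.
\emph{The Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Ingster and Suslina(2003)]{IS03}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem[Lattimore(2026)]{Lat26}
T.~Lattimore.
Refined detection for Gumbel watermarking.
arXiv:2603.30017, 2026.

\bibitem[Li et~al.(2025)]{Li25}
X.~Li, F.~Ruan, H.~Wang, Q.~Long and W.~J. Su.
A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules.
\emph{The Annals of Statistics}, 53(1):322--351, 2025.

\bibitem[Su et~al.(2026)]{SWZ26}
W.~Su, R.~Wang and Z.~Zhao.
Online LLM watermark detection via e-processes.
arXiv:2602.14286, 2026.

\end{thebibliography}

\end{document}
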